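\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Global Convergence of SGD on Neural Nets by Scheduling Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

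\begin{abstract}
We show that a learning-rate schedule, fixed before any data is seen, can take SGD to the global minimum of a non-convex neural loss. For each momentum parameter in $(0,1)$ and each positive weight decay, we construct one sequence of positive step-sizes under which mini-batch SGD with momentum converges to a global minimizer of the regularized squared loss on depth-$2$ sigmoid and tanh nets. The convergence is almost sure, along a fixed set of iterations of density one. The same sequence serves every width, every batch size, almost every initialization, and all data meeting an explicit genericity condition. If a decay towards the initial weights is scheduled too, then neither momentum nor genericity is needed, and the result holds for regularized analytic nets of any depth, including SoftPlus nets, on arbitrary data. No noise is injected and the loss is never evaluated. The main idea is that gradients and fixed linear combinations suffice to compute inner products, and hence to compare losses. These are existence theorems in exact arithmetic, and they come with no rate.
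\end{abstract}

\section{Introduction}

Neural nets are commonly trained by Stochastic Gradient Descent (SGD) with momentum, weight decay, and a learning-rate schedule written down before training starts. Their losses are not convex, and even one sigmoid gate can have exponentially many local minima \cite{auer}. A basic question is whether such an algorithm can be guaranteed to find the global minimum when the net is not assumed to be wide and the labels are not assumed to come from a net.

Gopalani and Mukherjee \cite{gm} took up this question for depth-$2$ nets. Following \cite{shi}, they treat the learning rate as a temperature and analyze SGD through a diffusion. They obtain convergence when the weight decay exceeds a threshold and the initial law is close enough to the Gibbs measure. This picture suggests that a suitable schedule should anneal SGD to the global minimum. But the diffusion has isotropic noise, while mini-batch noise is anisotropic, depends on the weights, and is absent for full batches. With small constant steps, SGD can in fact prefer a minimum that is not global \cite{azizian1,shirokoff}. So it has been unclear whether any schedule works. We show that one does.

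\begin{theorem}[Informal Statement of Theorem \ref{thm:main}]
Fix any momentum $\beta\in(0,1)$ and any weight decay $\lambda>0$. There is a sequence of positive learning rates, depending only on $\beta$ and $\lambda$, with the following property. On depth-$2$ sigmoid or tanh nets of any width, for generic data and outer weights and from almost every initialization, SGD converges to a global minimizer of the regularized loss, outside a fixed set of iterations of density zero.
\end{theorem}

Theorem \ref{thm:general} is a companion result with two scheduled coefficients and no momentum. It applies to every coercive analytic loss whose derivatives grow polynomially, and so to nets of any depth on arbitrary data.

One might expect an erratic schedule to pass near the global minimizer at some time that depends on the data. Here the iterates are near it at \emph{prescribed} times. Yet the algorithm never evaluates the loss, makes no test, and keeps no record of its best point. It only adds up gradients with coefficients chosen in advance. The following observation explains how such a recursion can tell a better minimum from a worse one.

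\begin{lemma}[Informal Statement of Lemma \ref{lem:inner}]
Suppose that a loss is not quadratic and does not split into independent pieces. Then gradient evaluations and linear combinations with fixed coefficients can approximate inner products, up to one common positive factor, and can use them as coefficients.
\end{lemma}

Differences of loss values are inner products. So a search for the best point can be written as a fixed linear recursion, and we show that a learning-rate schedule can carry out any such recursion. The mechanism is thus quite different from annealing, and it works for full batches too.

\paragraph{Organization.} Section \ref{sec:rev} reviews earlier work and Section \ref{sec:setup} states the main theorems. Section \ref{sec:rules} sets up the framework and proves two lemmas. Section \ref{sec:select} shows how a minimizer is selected, and Section \ref{sec:proofs} proves the main theorems. Section \ref{sec:conc} lists open questions. The two appendices show that the subspace explored by the algorithm contains a global minimizer.

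\section{Related Work}\label{sec:rev}

\paragraph{Review of Global Convergence via Width or Injected Noise.}
The kernel \cite{du} and mean-field \cite{chizat,mei} analyses need large or infinite width. At any width, one can add Gaussian noise to the gradient and appeal to annealing \cite{gelfand} or to the mixing of Langevin dynamics \cite{raginsky}. The approach of \cite{gm} has been extended to the logistic loss \cite{gjm} and to Langevin Monte Carlo \cite{kumar}. Recent work treats Langevin training of sufficiently wide deep nets \cite{tsipory}, and shows that lowering the temperature can give exponential speed-ups on some non-convex functions \cite{ozgul}. These Langevin analyses rely on isotropic noise, which our algorithms do not have.

\paragraph{Review of Results on the Noise of SGD Itself.}
Wojtowytsch \cite{wojtowytsch} proves global convergence when the noise vanishes at the global minima and is assumed to be well spread elsewhere. Azizian, Iutzeler, Malick and Mertikopoulos \cite{azizian1,azizian2} determine the long-run distribution of small-step SGD, and the time it takes to visit a global minimum, under non-degenerate noise. That distribution is governed by an energy which can differ from the loss. Shirokoff and Zaleski \cite{shirokoff} give an example in which the global minimum lies outside the support of every invariant measure. We assume neither interpolation nor non-degeneracy of the noise.

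\paragraph{Related Work on the Power of Schedules.}
Methods whose coefficients are fixed in advance are called oblivious \cite{arjevani}. On convex problems, schedules with occasional long steps accelerate gradient descent \cite{altschuler,grimmer}. We know of no earlier result in which an oblivious method without added noise minimizes general non-convex functions globally. Abbe and Sandon \cite{abbe} showed that SGD can emulate any efficient learner when the program is built into the net and its initialization. Our results are similar in spirit, but the net is a standard one, the initialization is arbitrary, and the program lies in the schedule. Unlike theirs, our emulation is not efficient.

\paragraph{Sources of the Techniques.}
Steering a continuum of systems by one control is the subject of ensemble control \cite{li}. Lemma \ref{lem:program} uses the saturation method of control theory \cite{jurdjevic}, and the device of adding to a register without disturbing its contents \cite{benor}. The averaging by double commutators in Lemma \ref{lem:inner} is familiar from quantum dynamical semigroups \cite{frigerio}. The tie-breaking in Section \ref{sec:select} adapts the usual proof of measurable selection \cite{kuratowski}. The arguments below are self-contained.

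\section{Setup and Main Results}\label{sec:setup}

We use the nets and the loss of \cite{gm}. All norms are Euclidean (Frobenius). Mini-batches $\cB_k$ have a fixed size $b$. They are independent and uniformly drawn, either with or without replacement, so the full batch is allowed.

\begin{definition}[\textbf{SGD with Momentum on Depth-2 Nets}]\label{def:sgd}
Let $\sigma$ be $\tanh$ or the sigmoid $1/(1+e^{-t})$. Given outer weights $a\in\R^p$, data $(x_i,y_i)\in\R^d\times\R$ for $i=1,\dots,n$, and $\lambda>0$, define for $W\in\R^{p\times d}$
\[
\ell_i(W)=\tfrac12\big(y_i-a^\top\sigma(Wx_i)\big)^2+\tfrac{\lambda}{2}\norm{W}^2,
\qquad \tL=\frac1n\sum_{i=1}^n\ell_i .
\]
SGD with momentum $\beta\in(0,1)$ and step-sizes $s_k$ starts from $W^0$ and $V^0=0$, and iterates
\begin{equation}\label{eq:sgdm}
V^{k+1}=\beta V^k+\frac1b\sum_{i\in\cB_k}\nabla\ell_i(W^k),\qquad W^{k+1}=W^k-s_kV^{k+1}.
\end{equation}
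\end{definition}

This is the form of momentum used by default in PyTorch.

\begin{definition}[\textbf{Genericity}]\label{def:generic}
Let $m=\sum_i\big(y_i-\sigma(0)\sum_ja_j\big)x_i$. The data and outer weights are \emph{generic} if the $np$ numbers $|a_j\ip{m}{x_i}|$ are nonzero and pairwise distinct.
\end{definition}

As the labels vary, $m$ ranges over the span of the inputs. Hence, for any nonzero inputs that are distinct up to sign, almost every $(a,y)$ is generic.

\begin{theorem}[\textbf{Global Convergence of SGD by a Learning-Rate Schedule, at Any Width}]\label{thm:main}
For every $\beta\in(0,1)$ and $\lambda>0$ there are step-sizes $s_k>0$ and a set $\cI\subset\mathbb N$ of density one, depending only on $\beta$ and $\lambda$, such that the following holds. Take either activation, any $p,d,n,b$, and any generic data and outer weights. Then for Lebesgue-almost every $W^0$, the iterates \eqref{eq:sgdm} almost surely satisfy
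\[
\lim_{k\to\infty,\;k\in\cI}W^k=W^*,\qquad\text{where }\tL(W^*)=\min_W\tL(W).
\]
\end{theorem}

Some remarks on this guarantee are in order.

\emph{Firstly,} there is no threshold on $\lambda$, no relation between width and sample size, and no model for the labels. Since $\cI$ has density one, an iterate chosen uniformly from the first $k$ converges in probability to $W^*$.

\emph{Secondly,} the schedule is unbounded. It consists of very large steps, steps close to $1/\lambda$, and long runs of tiny steps, and the iterates outside $\cI$ make large excursions. Some departure from the usual stable regime is to be expected. For instance, gradient descent with steps below the inverse smoothness constant never leaves a connected component of a sublevel set.

\emph{Finally,} we claim no rate and no robustness to rounding. The schedule encodes a grid search and stores data in low-order digits. The theorem says what a schedule is able to do, and is not a recommendation for training.

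\subsection{Global Convergence for Arbitrary Data and Any Depth}

\begin{definition}[\textbf{Objectives}]\label{def:obj}
For an integer $M\ge1$, let $\cF_M$ be the set of $C^4$ functions $F$, on Euclidean spaces of dimension between $1$ and $M$, such that $\norm{\nabla^kF(z)}\le M(1+\norm z)^M$ for all $z$ and $1\le k\le4$. An \emph{objective} is a member of some $\cF_M$. It is \emph{coercive} if $F(z)\to\infty$ as $\norm z\to\infty$.
\end{definition}

\begin{theorem}[\textbf{One Schedule for All Analytic Losses}]\label{thm:general}
There are universal sequences $s_k,\mu_k>0$ and a universal set $\cI\subset\mathbb N$ of density one such that the following holds. Let $\ell_1,\dots,\ell_n$ be objectives on $\R^D$ whose average $F$ is real analytic and coercive. Then for any batch size and Lebesgue-almost every $W^0$, the iterates
\begin{equation}\label{eq:sgdw}
W^{k+1}=W^k-\frac{s_k}{b}\sum_{i\in\cB_k}\nabla\ell_i(W^k)-\mu_k(W^k-W^0)
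\end{equation}
almost surely converge along $\cI$ to a global minimizer of $F$.
\end{theorem}

This covers the squared and the cross-entropy loss, with any positive Frobenius regularization, on nets of any width and depth with all layers trained. The gates may be sigmoid, tanh, SoftPlus, GELU or SiLU, and the data is arbitrary. For SoftPlus, \cite{gm} treated only continuous time. In this generality no algorithm can be efficient, since global minimization of smooth functions needs a number of queries exponential in the dimension \cite{nemirovski}.

\section{Overview of the Framework}\label{sec:rules}

We first describe what can be computed from gradients with fixed coefficients and unlimited memory.

\begin{definition}[\textbf{Oblivious Rules}]
A \emph{rule} $u$ assigns to each objective $F$ a vector $u(F)$ in its domain, and is bounded on each $\cF_M$. Matrix-valued rules are defined likewise. Limits of rules are always taken uniformly on each $\cF_M$. Let $\cU$ be the smallest closed vector space of rules such that $u\in\cU$ implies $\nabla F(u)\in\cU$.
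\end{definition}

We usually suppress the argument $F$. Let $K(F)$ be the smallest linear subspace $K$ with $\nabla F(K)\subset K$. No method that starts at $0$ and moves in the span of past gradients can leave $K(F)$, however adaptive it is. The following theorem says that oblivious rules face no other obstruction.

\begin{theorem}[\textbf{Oblivious Rules Find Minimizers}]\label{thm:core}
There are $u_1,u_2,\ldots\in\cU$ such that, for every coercive objective $F$, the sequence $u_r(F)$ converges to a minimizer of $F$ over $K(F)$.
\end{theorem}

We prove it in Section \ref{sec:select} using the first lemma below. The second lemma removes the need for memory.

\subsection{Computing Inner Products}

Write $H=\nabla^2F$, and let $T(u;v)=\frac{d}{dt}H(u+tv)|_{t=0}$. Both are symmetric matrices. For $u,v,w\in\cU$, difference quotients and Riemann sums converge uniformly on each $\cF_M$ and give
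\begin{equation}\label{eq:closure}
H(u)v\in\cU,\qquad T(u;v)w\in\cU,\qquad \bar g(u):=\int_0^1\nabla F(tu)\,dt\in\cU .
\end{equation}
Note that $F(u)-F(0)=\ip{\bar g(u)}{u}$.

Let $e_1,e_2,\ldots$ list all rules obtained from $0$ by finitely many gradient evaluations and rational linear combinations. For each $F$, the closure of $\{e_\alpha(F)\}$ is a subspace of $K(F)$ that $\nabla F$ maps into itself. Hence the points $e_\alpha(F)$ are dense in $K(F)$.

Choose $\omega_\alpha>0$ so that $\omega_\alpha\big(\norm{H(e_\alpha)}^2+\norm{\nabla^3F(e_\alpha)}^2\big)\le2^{-\alpha}$ on $\cF_\alpha$. For $F$ on a space of dimension $D$, define two linear maps on $D\times D$ matrices by
\[
\cL X=\sum_\alpha\omega_\alpha\big[H(e_\alpha),[H(e_\alpha),X]\big],
\qquad
\cQ(vw^\top)=\sum_\alpha\omega_\alpha\,T(e_\alpha;v)\,T(e_\alpha;w),
\]
where $[A,X]=AX-XA$. The second formula is bilinear in $v$ and $w$, so it does define a linear map. Both series converge uniformly and are bounded on each $\cF_M$, and both maps preserve symmetric matrices. The map $\cL$ is self-adjoint, and
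\begin{equation}\label{eq:form}
\cL I=0,\qquad \ip{X}{\cL X}=\sum_\alpha\omega_\alpha\norm{[H(e_\alpha),X]}^2 .
\end{equation}
Let $\gamma(F)$ be the least eigenvalue of $\cL$ on traceless symmetric matrices, with $\gamma(F)=\infty$ if $D=1$. Put
\[
c(F)=\frac{\tr\cQ(I)}{D^2}=\frac1{D^2}\sum_\alpha\omega_\alpha\norm{\nabla^3F(e_\alpha)}^2 .
\]

\begin{lemma}\label{lem:inner}
Let $v_1,\dots,v_q\in\cU$, let $\Xi$ be the matrix with entries $c(F)\ip{v_i}{v_j}$, and let $h_1,\dots,h_q:\R^{q\times q}\to\R$ be continuous. For every $M$ and $\epsilon>0$ there is $u\in\cU$ such that
\[
\Big\lVert u-\sum_{i}h_i(\Xi)\,v_i\Big\rVert\le\epsilon\qquad\text{for all }F\in\cF_M\text{ with }\gamma(F)\ge1/M .
\]
\end{lemma}

\begin{proof}
Let $\cA$ be the set of matrix-valued rules $A$ with $A\,\cU\subset\cU$. It is a closed algebra. By \eqref{eq:closure} it contains $I$, $H(u)$ and $T(u;v)$ for all $u,v\in\cU$. Let $\cR$ be the closed span of the rules $vw^\top$ with $v,w\in\cU$. The definitions give $\cL\cA\subset\cA$ and $\cQ\cR\subset\cA$. Also $\cL\cR\subset\cR$, because
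\[
[H,[H,vw^\top]]=(H^2v)w^\top-2(Hv)(Hw)^\top+v(H^2w)^\top .
\]
Summing the exponential series, we find that for all $\tau>0$ and $v,w\in\cU$,
\[
A_\tau(v,w):=e^{-\tau\cL}\,\cQ\,e^{-\tau\cL}\Big(\frac{vw^\top+wv^\top}{2}\Big)\in\cA .
\]
For symmetric $X$ we have $\norm{e^{-\tau\cL}X-\frac{\tr X}{D}I}\le e^{-\tau\gamma(F)}\norm X$. Using this twice,
\begin{equation}\label{eq:scalar}
A_\tau(v,w)\longrightarrow\frac{\ip vw}{D}\cdot\frac{\tr\cQ(I)}{D}\,I=c(F)\ip vw\,I\qquad(\tau\to\infty),
\end{equation}
uniformly over $F\in\cF_M$ with $\gamma(F)\ge1/M$.

Since $\Xi$ and the $v_i$ are bounded on $\cF_M$, the Weierstrass theorem lets us assume that each $h_i$ is a polynomial. Fix an order for the factors of each monomial, and substitute $A_\tau(v_j,v_{j'})$ for the variable $\Xi_{jj'}$. This gives $B_{i,\tau}\in\cA$, and by \eqref{eq:scalar} it converges to $h_i(\Xi)I$ uniformly on the same set of $F$. Take $u=\sum_iB_{i,\tau}v_i$ with $\tau$ large.
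\end{proof}

\subsection{Running a Rule in a Single Register}

Let $F=\frac1n\sum_i\ell_i$. An \emph{oracle} returns $\hat\nabla F(z)=\sum_i\xi_i\nabla\ell_i(z)$, where $\xi$ is a random probability vector with mean $(\frac1n,\dots,\frac1n)$, drawn independently at each call. A \emph{program} is a finite list of \emph{moves}
\begin{equation}\label{eq:move}
z\ \longleftarrow\ -\rho z-\eta\,\hat\nabla F(z),\qquad \rho,\eta>0 .
\end{equation}
Given $\kappa\in\R$ and a rule $u$, call the map $z\mapsto\kappa z+u$ \emph{programmable} if for every $M$ and $\epsilon>0$ there is a program of \emph{accuracy} $\epsilon$ for it. This means that for all $n$, all $\ell_1,\dots,\ell_n\in\cF_M$, every oracle and every input with $\norm z\le M$, the program ends within $\epsilon$ of $\kappa z+u(F)$ with probability at least $1-\epsilon$.

\begin{lemma}\label{lem:program}
For every $u\in\cU$ and $\kappa\in\R$, the map $z\mapsto\kappa z+u$ is programmable.
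\end{lemma}

\begin{proof}
Programmable maps are closed under limits. They are closed under composition, because the definition is uniform over bounded inputs and the oracle calls are independent. One move with small $\eta$ gives $z\mapsto\kappa z$ for any $\kappa<0$, and products and limits give every $\kappa\in\R$.

Consider the rules $u$ for which $z\mapsto z+u$ is programmable. They are closed under sums and limits. They are also closed under scalar multiples, since $\kappa(\kappa^{-1}z+u)=z+\kappa u$. It remains to show that if $u$ is such a rule, then so is $\nabla F(u)$.

Fix $M$, a small $\delta>0$ and a large $N$. Constants in $O(\cdot)$ depend only on $M$ and $u$. Run the following three programs in turn.
\begin{enumerate}
\item Apply $z\mapsto y=\delta z+u$, with accuracy $\delta^2$.
\item Repeat $N$ times the pair of moves $(\rho,\eta)=(1,\delta/N)$ and $(1,\delta^2/N)$. Each pair acts by $y\leftarrow y+\frac\delta N\hat\nabla F(y)+O(\delta^2/N)$.
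\item Apply $y\mapsto(y-u)/\delta$, with accuracy $\delta$.
\end{enumerate}
Suppose that the first and third programs succeed. Then $y$ stays within $O(\delta)$ of $u$ after each pair of moves, so the output is
\[
z+\frac1N\sum_{t=1}^N\hat\nabla_tF(u)+O(\delta).
\]
The summands are independent and bounded, with mean $\nabla F(u)$. Chebyshev's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:core}}\label{sec:select}

\paragraph{Reduction to irreducible objectives.}
Call $F$ \emph{irreducible} if $K(F)$ is its whole domain and its Hessians have no common invariant subspace other than $\{0\}$ and the whole space. It suffices to treat such $F$, for the following reason.

If $K=K(F)$ is zero, every rule in $\cU$ vanishes at $F$ and there is nothing to prove. Otherwise, the symmetric matrices $H(z)$, $z\in K$, preserve $K$. Split $K$ into an orthogonal sum of minimal common invariant subspaces $K_\nu$, and let $F_\nu$ be the restriction of $F$ to $K_\nu$. The Hessian on $K$ is block diagonal. So for $z_\nu\in K_\nu$,
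\[
F\Big(\sum_\nu z_\nu\Big)=\sum_\nu F_\nu(z_\nu)+\text{const},\qquad \nabla F\Big(\sum_\nu z_\nu\Big)=\sum_\nu\nabla F_\nu(z_\nu).
\]
The identity $u(F)=\sum_\nu u(F_\nu)$ is preserved by linear combinations, gradients and limits, so it holds for all $u\in\cU$. In particular the $e_\alpha(F_\nu)$ are dense in $K_\nu$. Thus each $F_\nu$ is a coercive irreducible objective, and the theorem for the $F_\nu$ implies the theorem for $F$.

From now on let $F$ be coercive and irreducible, and write $c=c(F)$. A symmetric matrix commuting with all $H(e_\alpha)$ commutes with all Hessians, by density. Its eigenspaces are then invariant, so it is a multiple of $I$. By \eqref{eq:form}, $\gamma(F)>0$.

\paragraph{The rules.}
Lemma \ref{lem:inner} allows only continuous choices, and an average of two distant minimizers need not be a minimizer. We therefore break ties using a sequence of half-spaces. Let $(\alpha_l,q_l)_{l\ge1}$ list $\mathbb N\times\mathbb Q$, and set
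\[
P_l(z)=\big(c\ip{e_{\alpha_l}}{z}-q_l\big)_+ .
\]
Fix a continuous $\phi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $r\ge1$ take the finite grid of rules
\[
\Gamma_r=\Big\{\sum_{\alpha\le r}t_\alpha e_\alpha\ :\ t_\alpha\in\tfrac1r\mathbb Z,\ |t_\alpha|\le r\Big\}.
\]
For $v\in\Gamma_r$ put $\Psi_{0,r}(v)=cF(v)-\min_{\Gamma_r}cF$. For $l=1,\dots,r$ put
\[
\chi_{l,r}=\phi\Big(\sqrt r\,\min_{\Gamma_r}\,(\Psi_{l-1,r}+P_l)\Big),\qquad \Psi_{l,r}=\Psi_{l-1,r}+\chi_{l,r}P_l .
\]
If $\chi_{l,r}>0$ then $\min\Psi_{l,r}\le2/\sqrt r$, and otherwise $\Psi_{l,r}=\Psi_{l-1,r}$. By induction $\min\Psi_{r,r}\le2/\sqrt r$. So the denominator of
\[
\bar u_r=\frac{\sum_{v\in\Gamma_r}\big(3/\sqrt r-\Psi_{r,r}(v)\big)_+\,v}{\sum_{v\in\Gamma_r}\big(3/\sqrt r-\Psi_{r,r}(v)\big)_+}
\]
is at least $1/\sqrt r$. Let $d_r\in\cU$ be the result of $r^2$ gradient descent steps of size $1/r$ from $0$, and define
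\[
\tilde u_r=\kappa_r\bar u_r+(1-\kappa_r)d_r,\qquad \kappa_r=\min\Big\{1,\ r\sum_{\alpha\le r}c\norm{e_\alpha}^2\Big\}.
\]
The coefficients of $\tilde u_r$ are continuous functions of the finitely many numbers $c\ip{\bar g(v)}{v}$, $c\ip{e_{\alpha_l}}{v}$ and $c\norm{e_\alpha}^2$. They are defined for all real values of these numbers, since the bound on the denominator used nothing about them. Lemma \ref{lem:inner} gives $u_r\in\cU$ with $\norm{u_r-\tilde u_r}\le1/r$ whenever $F\in\cF_r$ and $\gamma(F)\ge1/r$. Our $F$ meets both conditions for large $r$. So it remains to show that $\tilde u_r$ converges to a minimizer.

\paragraph{The case $c=0$.}
Here $\nabla^3F$ vanishes on a dense set, so $H$ is constant. Irreducibility forces dimension one, and coercivity forces $H>0$. Then $\tilde u_r=d_r$, which converges to the minimizer because $(1-H/r)^{r^2}\to0$.

\paragraph{The case $c>0$.}
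Here $\tilde u_r=\bar u_r$ for large $r$. Put $\Psi_0=c(F-\min F)$. Recursively, let $\chi_l=1$ if $\Psi_{l-1}+P_l$ has a zero and $\chi_l=0$ otherwise, and put $\Psi_l=\Psi_{l-1}+\chi_lP_l$. The zero sets $\cM_l$ of the $\Psi_l$ are nested, compact and non-empty, and $\cM_0$ is the set of minimizers.

Their intersection is a single point $z^*$. Indeed, suppose that it contained $z\ne z'$. By density of the $e_\alpha$, some $l$ has $P_l(z)=0<P_l(z')$. Then $\chi_l=1$, and so $z'\notin\cM_l$.

We claim that for each fixed $l$ and all large $r$,
\begin{equation}\label{eq:psi}
\Psi_{l,r}=\Psi_l-\min_{\Gamma_r}\Psi_0\qquad\text{on }\Gamma_r .
\end{equation}
Finitely many $e_\alpha$ form a basis, so each fixed point is within $O(1/r)$ of $\Gamma_r$. In particular $\min_{\Gamma_r}\Psi_0=O(1/r)$. The claim holds for $l=0$, so assume it for $l-1$. If $\chi_l=1$, then $\min_{\Gamma_r}(\Psi_{l-1,r}+P_l)=O(1/r)$, and $\chi_{l,r}=1$ for large $r$. If $\chi_l=0$, then $\Psi_{l-1}+P_l$ is positive and coercive, hence bounded away from zero, and $\chi_{l,r}=0$ for large $r$. This proves \eqref{eq:psi}.

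Now let $v_r\in\Gamma_r$ be any points with positive weight in $\bar u_r$. Since $\Psi_{l,r}\le\Psi_{r,r}$, equation \eqref{eq:psi} gives $\Psi_l(v_r)\le3/\sqrt r+O(1/r)$ for each fixed $l$ and large $r$. So $(v_r)$ is bounded and its limit points lie in every $\cM_l$. Hence $v_r\to z^*$ for every such choice, and therefore $\bar u_r\to z^*$. \qed

\section{Proofs of Theorems \ref{thm:general} and \ref{thm:main}}\label{sec:proofs}

Both schedules are built in stages. Stage $r$ begins with a \emph{rest}, during which the weights hardly move. It ends with a \emph{work} phase, which takes them close to the point $u_r$ of Theorem \ref{thm:core}. The rest will be at least $r$ times as long as the work that follows it. So the set $\cI$ of resting iterations has density one.

\subsection{Proof of Theorem \ref{thm:general}}

Translate so that $W^0=0$. The translated $\ell_i$ are still objectives. The move \eqref{eq:move} is then the step \eqref{eq:sgdw} with $s_k=\eta$ and $\mu_k=1+\rho$.

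Suppose that the stages before $r$ are fixed. For all problems with $\ell_i\in\cF_r$ and all batches, the current iterate has norm at most some integer $M_r\ge r$. By Lemma \ref{lem:program} with $\kappa=0$, take a program for $z\mapsto u_r$ with $M=M_r+1$ and accuracy $2^{-r}$. This is the work phase. Precede it by a rest $r$ times as long, with $s_k,\mu_k>0$ so small that on these problems the iterate moves by at most $2^{-r}$ in total.

A given problem has all $\ell_i\in\cF_r$ for large $r$. By the Borel--Cantelli lemma, almost surely, for all large $r$ the iterates in the rest of stage $r+1$ are within $2^{1-r}$ of $u_r$. By Theorem \ref{thm:core} they converge to a minimizer over the subspace $K$ of the translated objective. By Lemma \ref{lem:anchor} this is a global minimizer for almost every $W^0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We let the momentum buffer play the role of the register $z$. Write $\nabla\ell_i(W)=\lambda W+G_i(W)$. The $j$-th row of $G_i(W)$ is
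\[
\big(a^\top\sigma(Wx_i)-y_i\big)\,a_j\,\sigma'\big((Wx_i)_j\big)\,x_i^\top .
\]
Thus $G_i$ is analytic and bounded. Call a matrix $V$ \emph{saturating} if no vector $Vx_i$ has a zero entry. If $V$ is saturating, then
\begin{equation}\label{eq:sat}
G_i(W-SV)\to0\qquad(S\to\infty),
\end{equation}
locally uniformly in $W$, $V$, the data and $a$.

Regard $(W,V)=(W^k,V^{k+1})$ as the state. A step of size $s$ performs
\[
W\leftarrow W-sV,\qquad\text{and then}\qquad V\leftarrow\beta V+\lambda W+\hat G(W),
\]
where $\hat G$ averages the $G_i$ over a fresh batch.

We group steps into blocks whose lengths grow with a parameter $N$. To compare different $N$, give each block its own infinite sequence of independent batches, and use the $l$-th of them $l$ steps before the last step of the block. Let $\hat\nabla_l$ be the corresponding mini-batch gradient, and set
\begin{equation}\label{eq:oracle}
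\bar\nabla\tL=(1-\beta)\sum_{l\ge0}\beta^l\,\hat\nabla_l\tL .
\end{equation}
This is an oracle in the sense of Section \ref{sec:rules}, with one independent call per block. All limits below are as $N\to\infty$, with the batches fixed.

\paragraph{The rest block.}
Take $N^2$ steps of size $\beta^{2N}$. The buffer stays bounded, so the total movement of $W$ tends to $0$, and $V\to\bar\nabla\tL(W)/(1-\beta)$.

\paragraph{A block that performs one move.}
Suppose that $V$ is saturating and encodes the register as $Z=-\theta V$, where $\theta>0$ is a known constant. To perform the move $(\rho,\eta)$, put $\theta'=(1-\beta)\eta$ and define $S$ and $s'$ by
\[
\beta^N(\lambda S-\beta)=\frac{\rho\theta}{\theta'},\qquad s'=\frac{S-\theta}{\lambda S-\beta}.
\]
Then $S\to\infty$ and $s'\to1/\lambda$, so both are positive for large $N$. Take one step of size $S$, one of size $s'$, and $N-1$ steps of size $\beta^{2N}$.

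The first step gives
\[
W_1=W-SV,\qquad V_1=-(\lambda S-\beta)V+\lambda W+\hat G(W_1).
\]
By \eqref{eq:sat}, the second step gives
\[
W_2=W_1-s'V_1=-\theta V+(1-\lambda s')W-s'\hat G(W_1)\longrightarrow Z .
\]
The buffer has norm $O(\beta^{-N})$, so the remaining steps move the weights by $O(N\beta^N)$ in total. The last $N$ gradients are therefore all evaluated at $Z+o(1)$. The final state $(W',V')$ satisfies $W'\to Z$ and
\[
V'=\beta^NV_1+\sum_{l<N}\beta^l\,\hat\nabla_l\tL\big(Z+o(1)\big)\longrightarrow-\frac{\rho\theta}{\theta'}V+\frac{\bar\nabla\tL(Z)}{1-\beta}.
\]
In other words,
\begin{equation}\label{eq:block}
W'\to Z,\qquad -\theta'V'\to-\rho Z-\eta\,\bar\nabla\tL(Z).
\end{equation}
So the weights display the old value of the register, and the buffer encodes the new one with constant $\theta'$. These limits are locally uniform in $W$, the saturating $V$, the data and $a$.

\paragraph{The stages.}
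Let $W^0$ be a standard Gaussian matrix. Let $\cN_r$ be the set of all instances with $p,d,n,b\le r$, with $\norm a,|y_i|\le r$, and with $1/r\le\norm{x_i}\le r$. We include both activations and both ways of sampling. This is a finite union of compact sets.

Since the $G_i$ are bounded, after any finite schedule and for fixed batches the weights are an analytic function of $W^0$ of the form
\begin{equation}\label{eq:linear}
W=\pi W^0+(\text{a bounded function of }W^0).
\end{equation}
The scalar $\pi$ is found by setting all $G_i=0$, so it depends only on the schedule, $\beta$ and $\lambda$. We maintain $\pi\ne0$ at the start of every stage. Initially $\pi=1$.

Suppose that the stages before $r$ are fixed, and let $W$ be the current weights. Put $Z_0=-\bar\nabla\tL(W)$, using the oracle call of the coming rest block. Choose $M$ so that, on all of $\cN_r$, we have $\ell_i\in\cF_M$ and $\Pr(\norm{Z_0}>M)\le2^{-r}$. By Lemma \ref{lem:program}, take a program $(\rho_t,\eta_t)_{0\le t<J}$ for $z\mapsto u_r$, with this $M$ and accuracy $2^{-r}$. Let $Z_0,\dots,Z_J$ be its exact run with the oracle \eqref{eq:oracle}. Then on $\cN_r$,
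\begin{equation}\label{eq:ideal}
\Pr\big(\norm{Z_J-u_r(\tL)}>2^{-r}\big)\le2^{1-r}.
\end{equation}

Almost surely, every $Z_t$ is saturating. To see this, fix the instance and the batches. Each $Z_t$ is analytic in $W^0$ and has the form \eqref{eq:linear}, with the nonzero coefficient
\begin{equation}\label{eq:coef}
-\lambda\pi\prod_{t'<t}\big(-\rho_{t'}-\lambda\eta_{t'}\big).
\end{equation}
Since $x_i\ne0$, each entry of $Z_tx_i$ is a non-constant analytic function of $W^0$. It vanishes only on a null set, and Fubini's theorem gives the assertion.

Stage $r$ consists of a rest block, one block for each of the $J$ moves, and one more block for the move $(1,1)$. The rest block leaves $Z_0$ encoded in the limit, with $\theta=1-\beta$. Applying \eqref{eq:block} block by block, the weights at the end of the stage converge almost surely to $Z_J$.

Let $\Delta_N$ be the distance of the final weights from $Z_J$, plus the total movement during the rest. The state at the start of the stage and the $Z_t$ are continuous in the instance, and the limits above are locally uniform. So $\Delta_N\to0$ almost surely even if the instance varies with $N$ and converges in $\cN_r$. By compactness, for all large $N$,
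\begin{equation}\label{eq:actual}
\sup_{\cN_r}\ \Pr(\Delta_N>2^{-r})\le2^{-r}.
\end{equation}
The same computation with all $G_i=0$ shows that the new value of $\pi$ converges to the number \eqref{eq:coef} with $t=J$. Fix $N$ so large that \eqref{eq:actual} holds, the new $\pi$ is nonzero, all step-sizes are positive, and $N^2\ge r(J+1)(N+1)$. This defines stage $r$ in terms of $\beta$ and $\lambda$ only.

\paragraph{Convergence.}
A generic instance has all $x_i\ne0$, so it lies in $\cN_r$ for large $r$. By \eqref{eq:ideal}, \eqref{eq:actual} and the Borel--Cantelli lemma, almost surely, for all large $r$ the weights stay within $3\cdot2^{-r}$ of $u_r(\tL)$ throughout the rest of stage $r+1$. By Theorem \ref{thm:core} they converge along $\cI$ to a minimizer of $\tL$ over $K(\tL)$. By Lemma \ref{lem:net} this is a global minimizer. The Gaussian and Lebesgue measures have the same null sets, so the theorem follows. \qed

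\section{Conclusion}\label{sec:conc}

A schedule that knows nothing about the data can make SGD a global optimizer on nets of any width. Consequently, any theorem saying that momentum SGD gets stuck on these losses for generic data must restrict the learning rates, the number of steps, or the precision.

Several questions remain. We do not know whether Theorem \ref{thm:main} holds for $\beta=0$, where there is no buffer to hold the register while a gradient is evaluated. Nor do we know whether its genericity condition can be removed. It would be interesting to decide whether bounded step-sizes can suffice, and whether the exceptional iterations can be avoided. Finally, Lemma \ref{lem:inner} shows that oblivious methods can imitate adaptive ones. Finding the cost of this imitation would show how much of the present phenomenon survives at realistic training times.

\appendix

\section{The Invariant Subspace of a Depth-2 Net}

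\begin{lemma}\label{lem:net}
For generic data and outer weights, $K(\tL)$ contains every critical point of $\tL$.
\end{lemma}

\begin{proof}
Let $E_{ij}$ be the matrix whose $j$-th row is $x_i^\top$ and whose other rows vanish. A critical point satisfies $\lambda W=-\frac1n\sum_iG_i(W)$, so it lies in the span of the $E_{ij}$. It is enough to show that $K=K(\tL)$ contains each $E_{ij}$.

Since $\nabla\tL(0)=-\frac{\sigma'(0)}{n}am^\top$, we have $t\,am^\top\in K$ for all real $t$. Put $\alpha_{ij}=a_j\ip m{x_i}$ and
\[
R_i(t)=\sum_ja_j\sigma(\alpha_{ij}t)-y_i,\qquad \psi_{ij}(t)=R_i(t)\,\sigma'(\alpha_{ij}t).
\]
Then for all real $t$, the subspace $K$ contains
\[
\nabla\tL(t\,am^\top)-\lambda t\,am^\top=\frac1n\sum_{i,j}a_j\,\psi_{ij}(t)\,E_{ij}.
\]
All $a_j$ are nonzero, so it suffices to prove that the functions $\psi_{ij}$ are linearly independent.

Both activations are meromorphic, with simple poles of residue $1$. Let $\zeta$ be a pole closest to the origin. A non-trivial linear relation among the $\psi_{ij}$ would extend to the complex plane. Choose the pair $(i,j)$ occurring in it with the largest $|\alpha_{ij}|$, and let $t_0=\zeta/\alpha_{ij}$.

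The $j$-th summand of $R_i$ is singular at $t_0$, and all summands singular there have the same residue $1/\ip m{x_i}$. So $R_i$ has a simple pole at $t_0$, and $\psi_{ij}$ has a pole of order three. Every other pair in the relation has $|\alpha_{i'j'}t_0|<|\zeta|$, so $\psi_{i'j'}$ has at most a simple pole at $t_0$. This is a contradiction.
\end{proof}

\section{The Invariant Subspace Through a Typical Initialization}

\begin{lemma}\label{lem:anchor}
Let $F$ be a coercive real analytic objective on $\R^D$, and put $K_z=K\big(F(z+\cdot)\big)$. For almost every $z$, the affine space $z+K_z$ contains a global minimizer of $F$.
\end{lemma}

\begin{proof}
The space $K_z$ is spanned by the vectors $e_\alpha(F(z+\cdot))$, which are analytic in $z$. Let $q$ be the largest value of $\dim K_z$. We have $q\ge1$ because $F$ is not constant. The set $\Omega$ where $\dim K_z=q$ contains the complement of the zero set of a nonzero analytic function, so it has full measure. We show that $\min_{z+K_z}F$ is constant on $\Omega$. This proves the lemma, since that constant is at most $F(z)$ on a dense set.

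Join two points of $\Omega$ by a segment $z(t)$, $t\in[0,1]$. Choose $q$ of the spanning vectors that are independent at $t=0$. Their exterior product is analytic in $t$ and has finitely many zeros in $[0,1]$. Near a zero $t_0$, divide it by the largest possible power of $t-t_0$. This shows that their span extends to an analytic family $\tilde K(t)$ of $q$-dimensional subspaces, which equals $K_{z(t)}$ away from the zeros. By continuity,
\[
\nabla F\big(z(t)+\tilde K(t)\big)\subset\tilde K(t)\qquad\text{for all }t\in[0,1].
\]
Hence $\tilde K(t)\supset K_{z(t)}$, with equality at both endpoints by dimension.

Let $y_t$ minimize $F$ on $z(t)+\tilde K(t)$. Its gradient lies in $\tilde K(t)$ and is orthogonal to $\tilde K(t)$, so $\nabla F(y_t)=0$. The points $y_t$ are bounded by coercivity, so $y_t$ is within $O(|t-t'|)$ of $z(t')+\tilde K(t')$. Taylor's theorem at $y_t$ gives
\[
F(y_{t'})\le F(y_t)+O(|t-t'|^2),
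\]
uniformly in $t$ and $t'$. Exchanging $t$ and $t'$ shows that $t\mapsto F(y_t)$ has derivative zero everywhere. Thus $F(y_0)=F(y_1)$.
\end{proof}

\end{document}
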